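# Interactive Proofs For Distribution Testing With Restricted Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Biswas, Bun, Canonne and Sivakumar (ITCS 2026) showed that a verifier who can compare the probabilities of any two elements of $[N]$ can check every label-invariant property of a distribution with $\operatorname{polylog}N$ queries. With samples alone, about $\sqrt N$ are needed. We ask *which* pairs the verifier has to be able to compare.

We allow comparisons only along the edges of a graph $G$, and determine the query complexity of verification for every $G$. Up to $\operatorname{polylog}N$ factors, it is the square root of the independence number of $G$, and the same amount of communication suffices. More precisely, it is $\widetilde\Theta(\sqrt{\lambda})$, where $\lambda$ is a multi-scale version of the independence number and only powers of $\log\lambda$ are hidden. The same formula gives the complexity of identity testing without a prover. The known bounds of $\sqrt N$ for samples and $\sqrt{\log N}$ for unrestricted comparisons are its two extreme cases.

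## 1 Introduction

In an interactive proof for a distribution property [CG18], a verifier with limited access to a distribution $D$ over $[N]$ talks to an untrusted prover who knows $D$. The best studied properties are the *label-invariant* ones, which depend only on the multiset of probabilities. Herman and Rothblum [HR22, HR23] verify all of them with $\widetilde O(\sqrt N)$ samples, and $\Omega(\sqrt N)$ samples are necessary [CG18].

Biswas, Bun, Canonne and Sivakumar [BBCS26] get past this barrier with the pairwise conditional oracle $\mathtt{PCond}$ of [CRS15]. On input $\{x,y\}$, it returns $x$ with probability $D(x)/(D(x)+D(y))$, and otherwise returns $y$. Their verifier makes only $\widetilde O(\log^4N)$ queries.

This saving assumes that every pair can be compared. Their protocol certifies one reference point at each relevant probability scale, and compares every sample with the reference point of its scale. But comparisons may be available only between similar items, such as products in the same category or configurations that differ in a few coordinates. In the literature on ranking, the available pairs are therefore described by a graph [SBB+16]. This suggests the following question.

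> *If the verifier may compare only the pairs joined by an edge of $G$, how many queries does it need to verify label-invariant properties?*

### 1.1 Our Results

We answer this question for every graph. Let $\alpha=\alpha(G)$ be the independence number. A *block system* in $G$ is a family of disjoint vertex sets, called blocks, each of size a power of two, such that no edge joins two blocks of the same size. The *block number* $\lambda=\lambda(G)$ is the largest number of blocks in such a system.

The vertices of an independent set form a block system, as do disjoint sets of sizes $1,2,4,\dots$. Conversely, a block system has at most $\alpha$ blocks of each size. Hence

$$\max\{\alpha,\lfloor\log_2(N+1)\rfloor\}\le\lambda\le\alpha(1+\log_2N).\tag{1}$$

Throughout, both samples and comparisons count as queries, and $\widetilde O(f)$ hides only powers of $\log f$.

| Allowed pairs | Queries | Communication | Rounds |
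|---|---|---|---|
| None [HR22, HR23] | $\widetilde O(\sqrt N)$ | $\widetilde O(\sqrt N)$ | $O(1)$ |
| All [BBCS26] | $\widetilde O(\log^4N)$ | $\widetilde O(\sqrt N)$ | $\operatorname{polylog}N$ |
| **Edges of any $G$ (this paper)** | $\widetilde\Theta(\sqrt\lambda)$ | $\widetilde O(\sqrt\lambda)\log^2N$ | $O(\log N)$ |

*Table 1: Verifying label-invariant properties at constant proximity.*

**Theorem 1.1 (Informal Version of Theorem 3.2).** For every $G$, some label-invariant property needs $\Omega(\sqrt\alpha+\sqrt{\lambda/\log\lambda})$ queries to verify, whatever the communication.

Our main result is a matching protocol.

**Theorem 1.2 (Informal Version of Theorem 5.1).** For every $G$ and $\tau\in(0,1/2]$, there is an $O(\log N)$-round protocol with the following guarantees.

1. **Completeness:** With the honest prover, the verifier outputs a distribution with probability at least $0.8$.
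2. **Soundness:** With any prover, it outputs a distribution that is more than $\tau$-far from every relabelling of $D$ with probability at most $0.1$.

Up to $\operatorname{poly}(1/\tau)$ factors, the protocol uses $\widetilde O(\sqrt\lambda)$ queries and $\widetilde O(\sqrt\lambda)\log^2N$ bits of communication.

This gives tolerant verification of every label-invariant property (Corollary 5.2). The two theorems also show that identity testing, with no prover, takes $\widetilde\Theta(\sqrt\lambda)$ queries in the worst case (Corollary 5.3). Here are some examples.

- **Expansion and density do not suffice.** A bounded-degree expander has $\alpha=\Omega(N)$, and so does a complete bipartite graph. In the worst case, neither improves on samples alone.
- **A few random pairs do suffice.** If each pair is allowed independently with probability $1/\operatorname{polylog}N$, then with high probability $\alpha=\operatorname{polylog}N$. Queries and communication are then both polylogarithmic.
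- **Hamming comparisons have a threshold.** On $\{0,1\}^d$, allow the pairs at distance at most $\delta d$. Independent sets are then error-correcting codes. For fixed $\delta<1/2$, the Gilbert–Varshamov bound forces $2^{\Omega(d)}$ queries. At $\delta=1/2$, the Plotkin bound gives $\alpha=O(d)$, so $\widetilde O(d)$ queries suffice.
- **The complete graph has $\lambda=\Theta(\log N)$.** In the model of [BBCS26], the answer is thus $\widetilde\Theta(\sqrt{\log N})$ queries, achievable with polylogarithmic communication. They asked whether their query and communication bounds could be improved.

### 1.2 Technical Overview

**Why Reference Points No Longer Work:** The elements at one probability scale may form $\alpha$ pieces with no edges between them. Each piece would need its own reference point, and most pieces will never be sampled. We follow instead the outline of Herman and Rothblum. The prover *tags* samples $x_i$ with claimed probabilities $p_i$, and the verifier checks that the averages of $p_i/D(x_i)$ and $D(x_i)/p_i$ are both at most about $1$. Since $\rho+1/\rho\ge2$ with equality only at $\rho=1$, most tags must then be accurate. Their tests take $\sqrt N$ samples, so we need different ones.

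**Tags That Are Too Large:** The verifier reveals a hash of each sample one bit at a time. The prover earns a tag by guessing the sample early enough, and a counting argument limits how often it can do so. This is a multi-scale form of the set upper bound protocol of [For87, AH91]. Each tag has its own allowance of guesses, so the test also checks the claimed histogram. This matters because $\sqrt\lambda$ samples can be too few to learn the histogram, even with correct tags.

**Tags That Are Too Small:** Comparisons satisfy
$$D(z)\Pr[y\text{ beats }z]=D(y)\Pr[z\text{ beats }y].$$
Summing over neighbours $z$ of an *anchor* $y$ expresses $D(y)$ as a weighted mass divided by a weighted count, as in Bennett's acceptance ratio method [Ben76]. The prover certifies that the count is large by hashing [GS86]. The verifier certifies that the mass is small, on average over the anchors, using a second batch of samples. Few of these samples land near an anchor, so the prover cannot be trusted to point them out. The verifier finds them itself, with a noisy binary search over adjacent anchors.

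**Where The Block Number Enters:** After discarding a little mass, ball growing [Awe85] splits each scale into mutually non-adjacent clusters of small diameter. These nearly form a block system, so there are $\widetilde O(\lambda)$ of them in total. The honest prover places anchors in the cluster of each tagged sample, covering mass about $1/\lambda$ per sample. Short paths let the verifier compare a sample with its anchors. Two batches of about $\sqrt\lambda$ samples then meet often enough, by the birthday paradox.

### 1.3 Other Related Work

**Interactive Proofs For Distributions:** Further work considers public coins [Her24], provers with few samples [GR25], and zero knowledge and multiple provers [CPS+26]. The verifiers in these papers only draw samples.

**Conditional Sampling:** The model is due to [CFGM16, CRS15]. With unrestricted pairs, identity testing takes $\widetilde\Theta(\sqrt{\log N})$ queries [CRS15, Nar20]. Our lower bound places the multi-scale instance of [CRS15] and the perturbation of [Pan08] on a block system, and then applies the simulation argument of [CG18]. The coordinate oracle on $\{0,1\}^d$ is the case where $G$ is the hypercube. It is studied in [BCŠV23] for structured reference distributions.

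**Comparison Graphs:** For estimating [SBB+16] or sampling [FKT22] a distribution from comparisons alone, the known bounds are governed by the Laplacian spectrum of the graph. We know of no earlier work on verification with a comparison graph.

## 2 Preliminaries

**General Notation.** We write $\Gamma[x]$ for the set consisting of $x$ and its neighbours, and $G[U]$ for an induced subgraph. The relabelling distance $\mathrm{RL}(D,D')$ is the least total variation distance between $D$ and a permutation of $D'$. We write $a_+=\max\{a,0\}$, and $\operatorname{avg}$ for the average over $i\in[m]$.

**Oracle Access Models.** A *$G$-verifier* knows $G$, has private coins, may sample from $D$, and may call $\mathtt{PCond}$ on edges of $G$. The oracle returns $\mathsf{FAIL}$ if both endpoints have mass zero. Our verifier replaces $\mathsf{FAIL}$, and any comparison of an element with itself, by a fair coin. Let $b(z,y)$ be the resulting probability that $z$ beats $y$. In all cases,

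$$D(z)\,(1-b(z,y))=D(y)\,b(z,y).\tag{2}$$

**Proof Systems.** The prover knows $D$, is computationally unbounded, and sees only the verifier's messages. We may assume that a cheating prover is deterministic. Malformed messages are rejected. To verify a property with proximity $\tau$, the verifier must accept its members with probability at least $2/3$ when the prover is honest. It must accept $\tau$-far distributions with probability at most $1/3$ for every prover.

**Parameters.** Given $N\ge2$ and $\tau\in(0,1/2]$, set

$$\eta=\frac1{\lceil(18/\tau)^2\rceil},\qquad B=\frac4{\eta^4},\qquad n=\lceil\log_2N\rceil,\qquad L=\Big\lceil\log_2\frac N\eta\Big\rceil+1,$$

$$\nu=\frac\eta{\lambda L},\qquad\zeta=\frac\nu{6\lambda},\qquad R=\Big\lceil\frac2\eta\ln\frac1\zeta\Big\rceil+1,\qquad k=\lambda\Big\lceil\log_2\frac4\nu\Big\rceil,$$

$$\ell=\lceil\log_2(L+1)\rceil+6,\qquad\gamma=\frac\eta{10R},\qquad\beta=\frac{\eta^2\zeta}{\ell R},$$

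$$m=\lceil\sqrt k\,\rceil+\frac{25}{\eta^2},\qquad\mu=\frac\eta{2(k+m)},\qquad s=\Big\lceil\frac{2400}{\eta^2\mu m}\Big\rceil.$$

Note that $\eta\le1/1296$ and $(1+\eta)^R>1/\zeta>1/\nu$. By (1), $L=O(\lambda+\log(1/\eta))$. So $R$, $\ell$, $k/\lambda$, $1/\gamma$ and $\log(1/\beta)$ are all at most $\operatorname{poly}(1/\tau,\log2\lambda)$. The two batch sizes $m$ and $s$ are $\widetilde O(\sqrt\lambda)\operatorname{poly}(1/\tau)$.

**Buckets And Tags.** For $0\le c<L$, *bucket $c$* is the interval $[2^{-c},2^{1-c})$. An element belongs to the bucket containing its mass. Elements in no bucket have total mass at most $\eta$. The set of *tags* is
$$\mathcal T=\{2^{-c}(1+j\eta):0\le c<L,\ 0\le j<1/\eta\},$$
where $c$ and $j$ are integers. Let $D^-(x)$ be the largest tag that is at most $D(x)$, or $0$ if there is none. If $x$ belongs to a bucket, then $D^-(x)$ lies in that bucket and $D^-(x)\ge D(x)/(1+\eta)$.

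### 2.1 Useful Tools

For $z\in\Gamma[y]$, the procedure $\mathtt{Compare}(z,y)$ makes $\lceil\ln(2/\beta)/(2\gamma^2)\rceil$ comparisons and returns the fraction won by $z$. By Hoeffding's inequality it is *accurate*, meaning within $\gamma$ of $b(z,y)$, except with probability $\beta$.

We will use repeatedly that a sum of pairwise independent indicators has variance at most its mean.

**Claim 2.1.** Every nonempty $U\subseteq[N]$ contains a $y$ with $D(\Gamma[y]\cap U)\ge D(U)/\alpha(G[U])$.

*Proof.* The closed neighbourhoods of a maximal independent set of $G[U]$ cover $U$. ∎

**Lemma 2.2 (Clusters).** For every $D$ there are at most $k$ disjoint sets, called clusters, of total mass at least $1-3\eta$, such that:

1. each cluster $C$ lies in one bucket and has $D(C)\ge\nu$;
2. each $G[C]$ is connected, with diameter at most $2R$;
3. no edge joins two clusters of the same bucket.

*Proof.* Treat each bucket separately, and let $U$ be its set of remaining elements. While some $y\in U$ has $D(\Gamma[y]\cap U)\ge\nu$, let $U_r$ be the ball of radius $r$ around $y$ in $G[U]$. Take the least $r\ge1$ with $D(U_{r+1})\le(1+\eta)D(U_r)$. Since $1\ge D(U_r)\ge\nu(1+\eta)^{r-1}$, we have $r\le R$. Make $U_r$ a cluster and remove $U_{r+1}$ from $U$. The three listed properties follow.

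The discarded layers $U_{r+1}\setminus U_r$ have total mass at most $\eta$. When the process stops, Claim 2.1 gives $D(U)\le\lambda\nu=\eta/L$. Summing over the buckets, and adding the elements in no bucket, we lose mass at most $3\eta$.

A cluster of bucket $c$ has size in $(\nu2^{c-1},2^c]$. It therefore contains a block whose size is a power of two in $(\nu2^{c-2},2^c]$. These intervals are disjoint for distinct values of $c$ that are congruent modulo $\lceil\log_2(4/\nu)\rceil$. By property 3, the blocks from each residue class form a block system. So each class contributes at most $\lambda$ clusters. ∎

## 3 Lower Bounds For Graph-Restricted Verifiers

**Lemma 3.1.** Let $d\ge2$ be even and $W\ge40\sqrt d$. Suppose $G$ has $d$ disjoint nonempty blocks such that any two either have equal size and no edge between them, or have sizes differing by a factor of at least $W$. Let $P$ be the distribution that picks a uniform block and then a uniform element of it. A $G$-verifier for the property "$D$ is a relabelling of $P$", with proximity $1/6$, makes more than $\sqrt d$ queries. So does a tester for identity to $P$.

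*Proof.* Pair up the blocks. For $\sigma\in\{\pm1\}^{d/2}$, let $D_\sigma$ be uniform within blocks, and give the blocks of the $j$th pair masses $(1+\sigma_j/2)/d$ and $(1-\sigma_j/2)/d$.

An element of a block of size $a$ has $D_\sigma$-mass $1/(2da)$ or $3/(2da)$. Every value of $P$ is equal to $1/(da)$, at most $1/(4da)$, or at least $4/(da)$. So the distance from $D_\sigma$ to any relabelling of $P$ is at least
$$\frac12\cdot\frac d2\Big(\frac1{4d}+\frac1{2d}\Big)=\frac3{16}>\frac16.$$

Suppose the verifier makes $q\le\sqrt d$ queries. Running it against a simulation of the honest prover for $P$ gives an algorithm that distinguishes $P$ from every $D_\sigma$ with advantage $1/3$. An identity tester is also such an algorithm.

We answer its comparisons without the oracle. Within a block, toss a fair coin. If an endpoint lies outside all blocks, the answer is determined, since all our distributions have the same support. An edge between different blocks joins blocks of different sizes, and we return the endpoint in the smaller block. That endpoint is heavier by a factor of at least $W/3$, so the true answer differs with probability at most $3/W$. The advantage drops by at most $6q/W\le0.15$.

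What remains uses only $q$ samples. For independent uniform $\sigma,\sigma'$,
$$1+\chi^2\big(\mathbb E_\sigma D_\sigma^{\otimes q}\,\big\|\,P^{\otimes q}\big)=\mathbb E\Big(1+\frac{\langle\sigma,\sigma'\rangle}{2d}\Big)^q\le\cosh\Big(\frac q{2d}\Big)^{d/2}\le e^{q^2/(16d)}.$$
Its advantage is thus at most $\frac12\sqrt{e^{1/16}-1}<0.13$. Since $0.15+0.13<1/3$, this is a contradiction. ∎

**Theorem 3.2.** For all large $N$ and every $G$, there is a distribution $P$ for which both tasks of Lemma 3.1 need $\Omega(\sqrt\alpha+\sqrt{\lambda/\log\lambda})$ queries.

*Proof.* Let $\kappa=\lceil\log_2(40\sqrt\lambda)\rceil$. In a largest block system, classify the blocks by the base-two logarithm of their size modulo $\kappa$. Some class has at least $\lambda/\kappa$ blocks. Take either this class or the singletons of a largest independent set, whichever is more numerous. Drop one block if their number is odd, and apply Lemma 3.1 with $W=2^\kappa$. ∎

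## 4 One-Sided Verification Of Probabilities

### 4.1 Proofs That Tags Are Not Too Large

Identify $[N]$ with a subset of $\mathbb F_2^n$. The first protocol makes no comparisons.

> **Tagging Protocol**
>
> 1. **Prover:** Send a matrix $H\in\mathbb F_2^{n\times n}$ and nonnegative integers $(N_p)_{p\in\mathcal T}$, with $\sum_pN_p\le N$ and $0<\sum_ppN_p\le1$. Let $Q\in\mathbb R^N$ have $N_p$ entries equal to $p$, for each $p$, and zeros elsewhere. Let $t_p$ be the least integer $t\ge0$ with $N_p2^{-t}<2B$.
> 2. **Verifier:** Privately draw $x_1,\dots,x_m\sim D$.
> 3. **For $t=0,\dots,n$:** The verifier reveals the first $t$ bits of each $Hx_i$. For each $i$, and each $p$ with $t_p=t$, the prover sends a list $\Lambda_{i,p}$ of at most $(1+\eta)N_p2^{-t}$ elements. An invalid list counts as empty.
> 4. **Output:** The tag $p_i$ is the least $p$ with $x_i\in\Lambda_{i,p}$, or $0$ if there is none.

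**Lemma 4.1 (Tagging).**

1. **Completeness:** There are a prover and a set of mass at most $\eta$ such that $p_i=D^-(x_i)$ when $x_i$ is outside the set, and $p_i=0$ otherwise.
2. **Soundness:** Fix any prover, and hence its first message. Fix any function $\varphi$ with $0\le\varphi(p)\le p$. With probability at least $0.99$,
$$\operatorname{avg}\min\Big\{\frac{\varphi(p_i)}{D(x_i)},3\Big\}\le\sum_{p}N_p\varphi(p)+2\eta.$$

*Proof.* **Completeness:** Let $N_p$ be the number of $x$ with $D^-(x)=p$. The list $\Lambda_{i,p}$ consists of all such $x$ whose hash matches the revealed bits. If there are too many, the list *overflows* and is left empty. This cannot happen when $t_p=0$.

Suppose $t_p>0$, so that $a=N_p2^{-t_p}\ge B$. Fix $x$ with $D^-(x)=p$, and choose $H$ uniformly. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so the other elements match $x$ pairwise independently. By Chebyshev's inequality, the list for $x$ overflows with probability at most $a/(\eta a-1)^2\le4/(\eta^2B)\le\eta$. Hence for some $H$, the elements whose lists overflow have mass at most $\eta$. The prover sends this $H$.

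**Soundness:** Fix $J\subseteq[m]$, the samples outside $J$, and tags $(a_i)_{i\in J}$. We claim that at most $\prod_{i\in J}(1+\eta)N_{a_i}$ tuples $(x_i)_{i\in J}$ receive these tags.

Encode each $x_i$ by the first $t_{a_i}$ bits of $Hx_i$ and its position in $\Lambda_{i,a_i}$. There are at most $(1+\eta)N_{a_i}$ possible codes. To decode, simulate the prover round by round. Up to round $t_{a_i}$, the required bits of $Hx_i$ are in the code. In that round we recover $x_i$, so we can compute its later bits ourselves. The encoding is therefore injective, which proves the claim.

Let $A=(1+\eta)\sum_pN_p\varphi(p)$, and let $Y_i$ be the $i$th term of the average. The denominators cancel the probability of the tuple, and so
$$\mathbb E\prod_{i\in J}Y_i\le\mathbb E\prod_{i\in J}\frac{\varphi(p_i)}{D(x_i)}\le\sum_{(a_i)}\prod_{i\in J}(1+\eta)N_{a_i}\varphi(a_i)=A^{|J|}.$$

We finish as in [PS97]. For $\theta>0$, convexity gives $e^{\theta Y_i}\le1+(e^{3\theta}-1)Y_i/3$. Expanding the product,
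$$\mathbb E\,e^{\theta\sum_i Y_i}\le\big(1+(e^{3\theta}-1)A/3\big)^m.$$
The right side is the moment generating function of a sum of $m$ independent $\{0,3\}$-valued variables of mean $A$. Hoeffding's bound therefore gives $\Pr[\operatorname{avg}Y_i>A+\eta]\le e^{-2m\eta^2/9}<0.01$. Finally, $A\le\sum_pN_p\varphi(p)+\eta$. ∎

### 4.2 Proofs That Tags Are Not Too Small

The prover will send an ordered list of *anchors*. An anchor $v$ consists of:

- an element $y_v$ and a tag $q_v\in\mathcal T$;
- a window index $u_v\in\{0,\dots,R-1\}$;
- integers $t_v\in[0,n+1]$ and $r_v\in[B,4B]$, which define its *claimed count* $\widetilde K_v=2^{t_v}r_v/(4B)$.

Given the list, the verifier can run the following procedure by itself.

> **The $\mathtt{Locate}(z)$ Algorithm**
>
> 1. For each bucket, take the first anchor $v$, if there is one, whose tag is in that bucket and which has $y_v\in\Gamma[z]$. Call these anchors the *candidates* $v_1,\dots,v_e$, in decreasing order of tag.
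> 2. Set $\mathrm{lo}=0$ and $\mathrm{hi}=e+1$. While $\mathrm{hi}>\mathrm{lo}+1$, let $j=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. Set $\mathrm{lo}=j$ if $\mathtt{Compare}(z,y_{v_j})\le1/2$, and $\mathrm{hi}=j$ otherwise.
> 3. Return those candidates $v=v_j$ with $\mathrm{lo}-2\le j\le\mathrm{lo}+3$ for which a fresh call gives $|\mathtt{Compare}(z,y_v)-\frac12|\le\frac16+(2u_v+1)\gamma$.

It makes at most $\ell$ calls to $\mathtt{Compare}$, uses only permitted comparisons, and returns at most six anchors. Let $\pi_v(z)$ be the probability that it returns $v$. Define the *count* and the *mass* of $v$ by
$$K_v=\sum_z\pi_v(z)\,b(z,y_v),\qquad M_v=\sum_zD(z)\,\pi_v(z)\,(1-b(z,y_v)).$$
By (2), every list of anchors, honest or not, satisfies

$$M_v=D(y_v)K_v.\tag{3}$$

> **Audit Protocol**
>
> **Common Input:** The anchors, a sample $x_i$ with tag $p_i>0$, and an anchor $v$.
>
> **Test 1 (Path):** The prover sends a path $x_i=a_0,\dots,a_d=y_v$ in $G$, with $0\le d\le2R$. The verifier computes $\hat b_j=\mathtt{Compare}(a_j,a_{j-1})$ for each $j\in[d]$. It requires that all $\hat b_j\in[0.32,0.68]$, and that $\prod_j\hat b_j/(1-\hat b_j)\ge e^{-2\eta}q_v/p_i$.
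>
> **Test 2 (Count):** The verifier sends a pairwise independent hash function $h:[N]\times[4B]\to\{0,1\}^{t_v}$. The prover sends at most $32B$ distinct pairs $(z,j)$ with $h(z,j)=0$. A pair *succeeds* if a fresh run of $\mathtt{Locate}(z)$ returns $v$, and $z$ then beats $y_v$ in one fresh comparison. The verifier requires at least $r_v$ successes.

Call the pair $(i,v)$ *good* if

$$\frac{M_v}{q_v\widetilde K_v}\ge e^{-4\eta}\,\frac{D(x_i)}{p_i}.\tag{4}$$

**Lemma 4.2 (Soundness Of Audits).** If $(i,v)$ is not good, then any prover passes the audit with probability at most $\eta^2$.

*Proof.* By (3), either $D(y_v)/q_v<e^{-3\eta}D(x_i)/p_i$ or $\widetilde K_v>(1+\eta)K_v$.

Consider the first case. All calls in Test 1 are accurate except with probability $2R\beta\le\eta^2/2$. Suppose they are accurate and the test passes. Then every $b(a_j,a_{j-1})$ lies in $[0.31,0.69]$. As $D(a_0)>0$, all masses on the path are positive. The function $\ln(b/(1-b))$ is $5$-Lipschitz on this interval, so the tested product is within a factor $e^{10R\gamma}=e^\eta$ of $D(y_v)/D(x_i)$. This gives $D(y_v)/D(x_i)\ge e^{-3\eta}q_v/p_i$, a contradiction.

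In the second case, draw in advance the outcome of the verifier's experiment for every pair $(z,j)$. Let $Z$ count all pairs that hash to zero and would succeed. The prover obtains at most $Z$ successes. Now $Z$ is a sum of pairwise independent indicators with mean $4BK_v2^{-t_v}<r_v/(1+\eta)$. Chebyshev's inequality gives $\Pr[Z\ge r_v]\le(1+\eta)^2/(\eta^2r_v)\le\eta^2$. ∎

For completeness, the prover chooses a window with little mass near its boundary. This is a relative version of the "moat" used in [CRS15, BBCS26].

**Lemma 4.3 (Completeness Of Audits).** Suppose every anchor has $q_v=D^-(y_v)>0$. Fix an anchor $v$. Suppose it is a candidate for every element of a set $S_v\ni y_v$ that lies in one bucket and has $D(S_v)\ge3\zeta$. Then the prover can choose $u_v,t_v,r_v$ so that:

1. $q_v\widetilde K_v\ge D(S_v)/4$ and $M_v\le(1+6\eta)q_v\widetilde K_v$;
2. if $x_i$ and $y_v$ lie in the same cluster and $p_i=D^-(x_i)$, the audit of $(i,v)$ passes with probability at least $1-\eta^2$.

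*Proof.* **The window.** For $0\le u\le R$, let $V_u$ be the set of $z$ for which $v$ is a candidate and $|b(z,y_v)-\frac12|\le\frac16+2u\gamma$. This radius is at most $\frac16+\frac\eta5<\frac14$. Put
$$F_u=\sum_{z\in V_u}D(z)(1-b(z,y_v)).$$
Elements of $S_v$ have $b(z,y_v)\in(\frac13,\frac23)$. So $S_v\subseteq V_0$ and $F_0\ge D(S_v)/3\ge\zeta$. Also $F_R\le1<\zeta(1+\eta)^R$. Hence some $u<R$ has $F_{u+1}\le(1+\eta)F_u$. Choose $u_v=u$.

**The behaviour of $\mathtt{Locate}$.** Suppose all its calls are accurate. If $z\notin V_{u+1}$, then $v$ is not returned. If $z\in V_u$, then $D(y_v)/D(z)\in[\frac13,3]$.

When the search ends, candidate $\mathrm{lo}$, if it exists, has an element of mass at least $\frac34D(z)$. Candidate $\mathrm{lo}+1$, if it exists, has one of mass at most $\frac43D(z)$. The candidates lie in distinct buckets, so those at least three positions apart differ in mass by a factor greater than $4$. Thus candidates before position $\mathrm{lo}-2$ are heavier than $3D(z)$, and those after position $\mathrm{lo}+3$ are lighter than $D(z)/3$. So for $z\in V_u$, the anchor $v$ is tested in Step 3 and returned.

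All calls are accurate except with probability $\ell\beta\le\eta\zeta$. Therefore $\pi_v\ge1-\eta$ on $V_u$, and $\pi_v\le\eta\zeta$ outside $V_{u+1}$. In particular,

$$M_v\le F_{u+1}+\eta\zeta\le(1+2\eta)F_u.\tag{5}$$

**The claimed count.** Let $K=\sum_{z\in V_u}b(z,y_v)$, which equals $F_u/D(y_v)$ by (2). Since $y_v\in V_u$, we have $\frac12\le K\le N$. Choose $t_v$ so that $a=4BK2^{-t_v}$ lies in $[2B,4B)$, and set $r_v=\lceil(1-2\eta)a\rceil$. Then
$$q_v\widetilde K_v\ge\frac{1-2\eta}{1+\eta}F_u.$$
Together with $F_u\ge D(S_v)/3$ and (5), this proves item 1.

**The audit.** In Test 1 the prover sends a shortest path inside the cluster. All winning probabilities along it lie in $(\frac13,\frac23)$, and $D(y_v)/D(x_i)\ge e^{-\eta}q_v/p_i$. By the estimate in Lemma 4.2, the test passes whenever its calls are accurate. So it fails with probability at most $\eta^2/2$.

In Test 2 the prover sends all pairs in $V_u\times[4B]$ that hash to zero. Since $b(z,y_v)\ge\frac14$ on $V_u$, their expected number is at most $4a<16B$. There are more than $32B$ with probability at most $1/(16B)$. The number of successes among them has mean at least $(1-\eta)a$ and variance at most $a$. It falls below $r_v$ with probability at most $1/(\eta^2a)\le\eta^2/8$. The three failure probabilities sum to less than $\eta^2$. ∎

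## 5 Interactive Proofs For Label-Invariant Properties On Any Graph

> **Proof System For Histograms With A Comparison Graph**
>
> **Common Input:** $G$ and $\tau$.
>
> 1. **Tags:** Run the Tagging Protocol. The verifier then reveals $x_1,\dots,x_m$.
> 2. **Anchors:** The prover sends at most $40mL$ anchors, partitioned into *groups*. It assigns some of the indices $i$ with $p_i>0$ to one group each. Let $w_g$ be the number of indices assigned to group $g$, and let $\widetilde M_g=\sum_{v\in g}q_v\widetilde K_v$. Reject unless $\sum_gw_g\ge(1-50\eta)m$ and every group has $\widetilde M_g\ge\mu w_g/4$.
> 3. **Audits:** Repeat the following $5/\eta$ times, independently and in parallel. Pick a uniform $i\in[m]$. If it is assigned to a group $g$, pick $v\in g$ with probability $q_v\widetilde K_v/\widetilde M_g$, and audit $(i,v)$. Reject if any audit fails.
> 4. **Mass Test:** Draw $s$ fresh samples. For each such sample $z$, run $\mathtt{Locate}(z)$ and compare $z$ once more with each anchor returned. Every anchor that wins adds $w_g/(m\widetilde M_g)$ to the *score* of $z$, where $g$ is its group. Reject if the average score exceeds $1+8\eta$.
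> 5. **Output:** Accept, and output $\widehat Q=Q/\|Q\|_1$.

Write $\rho_i=p_i/D(x_i)$, and let $\varepsilon_i=\min\{|\rho_i-1|,1\}$ be the error of the $i$th tag.

**Theorem 5.1 (Histogram Verification On Any Graph).** For every $G$, $D$ and $\tau\in(0,1/2]$, the protocol above satisfies the following.

1. **Completeness:** The honest prover is accepted with probability at least $0.8$.
2. **Soundness:** For every prover, with probability at least $0.9$, either the verifier rejects or
$$\operatorname{avg}\varepsilon_i\le17\sqrt\eta\qquad\text{and}\qquad\mathrm{RL}(D,\widehat Q)\le\tau.$$

Its costs are:

- **Sample And Query Complexity:** $\widetilde O(\sqrt\lambda)\operatorname{poly}(1/\tau)$.
- **Communication Complexity:** $\widetilde O(\sqrt\lambda)\log^2N\cdot\operatorname{poly}(1/\tau)$ bits.
- **Round Complexity:** $\log_2N+O(1)$.

*Proof.* We first analyse the mass test for an arbitrary prover that passes Step 2. Each score lies in $[0,24/(\mu m)]$ and has mean

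$$E=\frac1m\sum_g\frac{w_g}{\widetilde M_g}\sum_{v\in g}M_v.\tag{6}$$

The average score $\overline X$ thus has variance at most $24E/(\mu ms)\le\eta^2E/100$. With probability at least $0.99$,

$$|\overline X-E|\le\eta\max\{1,E\}.\tag{7}$$

**Completeness:** The prover tags as in Lemma 4.1, and fixes the clusters of Lemma 2.2 in advance. Let $w_C$ be the number of samples in cluster $C$ with a nonzero tag. Call $C$ *crowded* if $D(C)<2\mu w_C$. Each uncrowded cluster with $w_C\ge1$ gets one group, and its tagged samples are assigned to that group.

*Few samples are unassigned.* We have $\mathbb E\,w_C^2\le mD(C)+m^2D(C)^2$. The expected number of tagged samples in crowded clusters is therefore at most
$$\sum_C\frac{2\mu\,\mathbb E\,w_C^2}{D(C)}\le2\mu m(k+m)=\eta m.$$
Overflowing lists and samples outside all clusters add at most $4\eta m$ in expectation. By Markov's inequality, more than $50\eta m$ indices are unassigned with probability at most $0.1$.

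*Choosing anchors.* Consider a cluster $C$ that has a group, and write $\alpha_C=\alpha(G[C])$. Start with $U=C$. Repeatedly choose $y_v\in U$ by Claim 2.1, append it to the list with tag $D^-(y_v)$, and remove $S_v=\Gamma[y_v]\cap U$ from $U$. Stop once the removed mass reaches $\mu w_C$.

Until then $D(U)\ge D(C)/2$, so
$$D(S_v)\ge\frac{D(C)}{2\alpha_C}\ge\frac\nu{2\lambda}=3\zeta.$$
It follows that $C$ receives at most $1+2\mu w_C\alpha_C/D(C)$ anchors. Clusters of the same bucket are non-adjacent, so $\sum_C\alpha_C\le\lambda L$. The expected number of anchors is thus at most $m+2\mu m\lambda L\le2mL$. The limit $40mL$ is exceeded with probability at most $0.05$.

*The remaining tests pass.* Let $z\in S_v$. No earlier anchor from $C$ lies in $\Gamma[z]$, and no anchor from another cluster of the same bucket does either. So $v$ is a candidate for $z$, and the prover can complete each anchor by Lemma 4.3.

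Item 1 of that lemma gives $\widetilde M_g\ge\mu w_g/4$ and, by (6), $E\le1+6\eta$. Under (7), the average score is then at most $(1+6\eta)(1+\eta)\le1+8\eta$. By item 2, some audit fails with probability at most $5\eta$. The total probability of rejection is at most $0.1+0.05+0.01+5\eta<0.2$.

**Soundness:** Fix a prover, and hence $Q$.

*The tags are accurate.* Condition on a run that passes Step 2. Let $\sigma_i$ be the probability that the anchor drawn for $i$ in Step 3 makes a good pair. For unassigned $i$, set $\sigma_i=0$, and read any term with a factor $\sigma_i$ as zero.

Suppose each repetition of Step 3 selects a pair that is not good with probability greater than $\eta$. Then no such pair is selected with probability at most $e^{-5}$. By Lemma 4.2, one is selected and passes with probability at most $5\eta$. That lemma applies to parallel audits, since the prover could simulate the other audits itself. Hence, except with probability $e^{-5}+5\eta<0.02$, acceptance implies

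$$\operatorname{avg}\sigma_i\ge1-51\eta.\tag{8}$$

By (4) and (6), $E\ge e^{-4\eta}\operatorname{avg}(\sigma_i/\rho_i)$. Under (7), acceptance implies $E\le1+10\eta$, and therefore

$$\operatorname{avg}(\sigma_i/\rho_i)\le1+15\eta.\tag{9}$$

Now drop the conditioning. Lemma 4.1 with $\varphi(p)=p$ gives, with probability at least $0.99$,

$$\operatorname{avg}\min\{\rho_i,3\}\le1+2\eta.\tag{10}$$

For every $\rho>0$,
$$\min\{|\rho-1|,1\}^2\le2\big(\min\{\rho,3\}+1/\rho-2\big).$$
Indeed, the bracket equals $(\rho-1)^2/\rho$ for $\rho\le3$, and exceeds $1$ otherwise. Using $\varepsilon_i^2\le\sigma_i\varepsilon_i^2+(1-\sigma_i)$ and (8)–(10),
$$\operatorname{avg}\varepsilon_i^2\le2\big[(1+2\eta)+(1+15\eta)-2(1-51\eta)\big]+51\eta=289\eta.$$
By Cauchy–Schwarz, $\operatorname{avg}\varepsilon_i\le17\sqrt\eta$.

*The histogram is accurate.* Let $A_D(t)$ and $A_Q(t)$ count the entries of $D$ and $Q$ that exceed $t$. Define
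$$\varphi(p)=\int_0^p\mathbf 1[A_D(t)>A_Q(t)]\,dt.$$
This function is nondecreasing and $1$-Lipschitz, and it is determined before the samples are drawn. Sort both vectors in decreasing order. Since $\widehat Q\ge Q$ entrywise,

$$\mathrm{RL}(D,\widehat Q)\le\sum_j(D^\downarrow_j-Q^\downarrow_j)_+=\int_0^\infty(A_D(t)-A_Q(t))_+\,dt=\sum_x\varphi(D(x))-\sum_pN_p\varphi(p).\tag{11}$$

The variables $\varphi(D(x_i))/D(x_i)$ are independent, lie in $[0,1]$, and have mean $\sum_x\varphi(D(x))$. By Hoeffding's inequality, their average is within $\eta$ of this mean with probability at least $0.99$. The properties of $\varphi$ also give
$$\frac{\varphi(D(x_i))}{D(x_i)}\le\min\Big\{\frac{\varphi(p_i)}{D(x_i)},3\Big\}+\varepsilon_i.$$
Average this inequality, and apply Lemma 4.1 to this $\varphi$. The right side of (11) is then at most $3\eta+17\sqrt\eta\le18\sqrt\eta\le\tau$. The exceptional events have total probability at most $0.06$.

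**Complexity:** The verifier draws $m+s$ samples and runs $\mathtt{Locate}$ at most $s+160B/\eta$ times, with at most six further comparisons each time. Paths add at most $10R/\eta$ calls to $\mathtt{Compare}$. The estimates in Section 2 give the query bound.

Each tagged sample involves $L/\eta$ lists of at most $3B$ elements. There are $O(mL)$ anchors, each described by $O(\log(N/\eta))$ bits. The first message and the audits take $\log^2N\cdot\operatorname{poly}(1/\tau)$ bits. The total is $m\log^2N\cdot\operatorname{poly}(1/\tau)$. Only the tagging loop takes more than a constant number of rounds. ∎

**Remark.** The verifier need not compute $\lambda$. Soundness never uses its value, and completeness holds with any upper bound in its place.

### 5.1 Consequences For Verification And Testing

**Corollary 5.2 (Tolerant Verification).** Let $\Pi$ be label-invariant and $0\le\tau_c<\tau_f\le1$. A $G$-verifier can verify $d_{\rm TV}(D,\Pi)\le\tau_c$ against $d_{\rm TV}(D,\Pi)\ge\tau_f$, at the costs of Theorem 5.1 with $\tau=(\tau_f-\tau_c)/3$.

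*Proof.* Accept if the protocol accepts and $d_{\rm TV}(\widehat Q,\Pi)\le\tau_c+\tau$. Distance to $\Pi$ is $1$-Lipschitz with respect to $\mathrm{RL}$. So the completeness and soundness errors are at most $0.3$ and $0.1$. ∎

**Corollary 5.3 (Identity Testing).** With samples and comparisons along $G$, and no prover, identity to any known $P$ can be tested with $\widetilde O(\sqrt\lambda)\operatorname{poly}(1/\tau)$ queries. For some $P$, and $\tau=1/6$, it needs $\Omega(\sqrt{\lambda/\log\lambda})$ queries.

*Proof.* The lower bound is Theorem 3.2. For the upper bound, run the verifier against a simulation of the honest prover for $P$. If $D=P$, it accepts with probability at least $0.8$.

Whatever $D$ is, the tags satisfy $p_i\le P(x_i)$, so $\varepsilon_i\ge(1-P(x_i)/D(x_i))_+$. These lower bounds are independent, lie in $[0,1]$, and have mean $d_{\rm TV}(D,P)$. If this mean is at least $\tau\ge18\sqrt\eta$, then $\operatorname{avg}\varepsilon_i>17\sqrt\eta$ with probability at least $0.99$. By soundness, the tester then accepts with probability at most $0.11$. ∎

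**Corollary 5.4 (Larger Conditioning Sets).** Let $\mathcal F$ be a family of sets that is closed under taking subsets, and let $G$ be the graph of its two-element members. Suppose the verifier may sample from $D$ and condition on any member of $\mathcal F$. At proximity $1/6$, the worst-case query complexity of verifying a label-invariant property is $\sqrt{\alpha(G)}$, up to $\operatorname{polylog}N$ factors.

*Proof.* Corollary 5.2 and (1) give the upper bound. For the lower bound, use the distributions of Lemma 3.1 on the singletons of an independent set. Each member of $\mathcal F$ is a clique, so it meets their common support in at most one point. Every conditional answer is then known in advance, and the same proof applies. ∎

For example, suppose the verifier may condition on any set of diameter at most $r$ in a metric space. Its cost is then, up to these factors, the square root of the largest number of points at pairwise distance greater than $r$.

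## 6 Conclusion And Open Problems

For constant proximity, the block number determines the worst-case query cost of verification and of identity testing on every comparison graph, up to factors polylogarithmic in that cost. We have not shown that the other costs are optimal.

1. Can the same query bound be reached in a constant number of rounds? This is known for the empty graph [HR22, HR23].
2. What is the best tradeoff between queries and communication on a given graph, and the right dependence on $\tau$?
3. What is the cost of testing label-invariant properties on $G$ without a prover? It is $\Omega(N^{1/3})$ for every graph [BBCS26]. We do not know whether $N$ and $\alpha$ determine it.

## References

- **[AH91]** W. Aiello, J. Håstad. Statistical zero-knowledge languages can be recognized in two rounds. *JCSS*, 1991.
- **[Awe85]** B. Awerbuch. Complexity of network synchronization. *JACM*, 1985.
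- **[BBCS26]** A. Biswas, M. Bun, C. Canonne, S. Sivakumar. Interactive proofs for distribution testing with conditional oracles. *ITCS*, 2026.
- **[BCŠV23]** A. Blanca, Z. Chen, D. Štefankovič, E. Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. *COLT*, 2023.
- **[Ben76]** C. Bennett. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.*, 1976.
- **[CFGM16]** S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. *SICOMP*, 2016.
- **[CG18]** A. Chiesa, T. Gur. Proofs of proximity for distribution testing. *ITCS*, 2018.
- **[CPS+26]** C. Canonne, S. Polgar, A. V. Singh, A. Thyagarajan, Q. Yang. Verification of statistical properties: redefining the possible. arXiv:2611.26951.
- **[CRS15]** C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. *SICOMP*, 2015.
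- **[FKT22]** D. Fotakis, A. Kalavasis, C. Tzamos. Perfect sampling from pairwise comparisons. arXiv:2211.12868.
- **[For87]** L. Fortnow. The complexity of perfect zero-knowledge. *STOC*, 1987.
- **[GR25]** O. Goldreich, G. Rothblum. On doubly-sublinear interactive proofs for distributions. ECCC TR25-200.
- **[GS86]** S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.
- **[Her24]** T. Herman. Public coin interactive proofs for label-invariant distribution properties. *RANDOM*, 2024.
- **[HR22]** T. Herman, G. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. *STOC*, 2022.
- **[HR23]** T. Herman, G. Rothblum. Doubly-efficient interactive proofs for distribution properties. *FOCS*, 2023.
- **[Nar20]** S. Narayanan. On distribution testing in the conditional sampling model. arXiv:2007.09895.
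- **[Pan08]** L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- **[PS97]** A. Panconesi, A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SICOMP*, 1997.
- **[SBB+16]** N. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, M. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*, 2016.
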